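# Synthesis of Optimization Algorithms from Pointwise Convergent Subprocedures, with Optimal Worst-Case Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Polak convert a conceptual descent algorithm into an implementable one when the approximations to its step converge with some uniformity in the current point. We remove this requirement. If the conceptual algorithm satisfies Zangwill's or Polak's condition and the cost can be evaluated exactly, pointwise convergence suffices for every cluster point of a procedure with memory to be desirable. If some truncation schedule with $W$ inner steps is guaranteed, sublevel set by sublevel set, to reach a target, the procedure reaches it within $W\log_2W+O(W)$ inner steps, without knowing the schedule. For implementations that obtain new points only from the subprocedure, we prove three converses. Old subprocedures must be resumed indefinitely, the leading term $W\log_2W$ is optimal for deterministic implementations, and its order is optimal for randomized ones.

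## Introduction.

General convergence theorems for descent algorithms go back to Zangwill [1] and Polak [2], and their hypotheses were later weakened (see [4], [5]). They usually concern "conceptual" algorithms, in which one iteration may require the limit of an infinite subprocedure. Meyer and Polak [3] showed that such a subprocedure can be truncated, or replaced by an $\varepsilon$-approximation, so that cluster points remain desirable. Each of their four results (Propositions 5 and 6, Theorems 1 and 2) has a hypothesis which controls the approximations on a whole neighborhood of a point. None of them bounds the work or indicates which truncation to choose.

Later models for inexact descent also assume uniform approximations, or decrease and error inequalities at every iteration (see [6], [7], [8]). Efficient truncations have been computed from known error and cost models [9], [10]. For convex problems, restart schemes adapt to unknown growth with logarithmic losses, which can sometimes be removed (see [11]–[14]). The closest of these to our work is that of Fercoq and Qu [12]. Under a quadratic error bound, their doubling pattern of restart periods comes within a logarithmic factor of the bound for the tuned constant period. Such patterns go back to Luby, Sinclair and Zuckerman [15], who also proved a logarithmic lower bound for independent runs of a Las Vegas algorithm.

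In this paper we treat convergence and work in the abstract model itself, with a single procedure.

* Theorem 1 obtains the conclusion of the four results of [3] without their uniformity hypotheses.
* Theorem 2 bounds the work in terms of any schedule $(j_1,\dots,j_r)$ of inner iteration counts which is *sufficient* in the worst case over sublevel sets (Definition 3). The bound is $W\log_2W+O(W)$, where $W=\sum j_s$.
* Theorems 3, 4 and 5 concern all implementations which use the subprocedure as a black box. They show that our return to old iterates is necessary, that the leading term is optimal for deterministic implementations, and that its order is optimal for randomized ones.

For these implementations we also determine which linear guarantees are possible. Given a nondecreasing unbounded $w$ with $w(1)=1$, expected work $O(\sum_s w(j_s))$ can be guaranteed on all problems if and only if $\sum_j 1/w(j)<\infty$.

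Several tools are borrowed. Sharing time among infinitely many computations is classical, as in Levin's universal search [16]. Our basic truncation sequence and its domination property are due to Bannister, Cheng, Devanny and Eppstein [17]. Lemma 1 is due to Albert, Engen, Pantone and Vatter [18]. The last two papers concern permutation patterns. To our knowledge, the removal of uniformity, the three lower bounds and the summability characterization are new.

Section I gives the model, Section II the procedure, Section III two applications and Section IV the lower bounds. Throughout, $\log$ denotes $\log_2$ and $\mathbb N=\{1,2,\dots\}$.

## I. An Abstract Model with Pointwise Approximations.

A *problem* consists of a metric space $T$ in which certain points are called desirable, a cost $\xi:T\to\mathbb R$, a starting point $z_0$ and a map $m:T\times\mathbb N\to T$. The sequence $m(z,1),m(z,2),\dots$ is the output of the subprocedure started at $z$. Computing one more term, together with its cost, is one *inner step at $z$*. We write $M(z,j)$ for a point of least cost among $z,m(z,1),\dots,m(z,j)$.

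Our only convergence assumption is modelled on the sequential condition used for conceptual algorithms in [5].

**Hypothesis 1.** If $z$ is not desirable, $x_i\to z$, and $\xi(x_i)$ is nonincreasing with limit $v\ge-\infty$, then $\xi(m(x_i,j))<v$ for some $i$ and $j$.

**Proposition 1.** Hypothesis 1 holds in each of the following cases.

(a) $T$ is compact and $\xi$ is continuous. There is a point-to-set map $A$ on $T$ with closed graph such that $\xi(a)<\xi(z)$ whenever $z$ is not desirable and $a\in A(z)$. For each $z$, the sequence $m(z,\cdot)$ has a cluster point in $A(z)$.

(b) $\xi$ is continuous or bounded below. For each nondesirable $z$ there are a neighborhood $V$ of $z$ and a $\delta>0$ such that
$$\inf_j\xi(m(x,j))\le\xi(x)-\delta\qquad\text{for all }x\in V.$$

*Proof.* Let $z$, $x_i$ and $v$ be as in Hypothesis 1.

In case (a), let $a_i\in A(x_i)$ be a cluster point of $m(x_i,\cdot)$. A subsequence of $\{a_i\}$ converges to some $a\in A(z)$, and $\xi(a)<\xi(z)=v$. Hence $\xi(a_i)<v$ for some $i$, and then $\xi(m(x_i,j))<v$ for some $j$.

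In case (b), $v$ is finite. For large $i$ we have $x_i\in V$ and $\xi(x_i)-\delta<v$, which gives the assertion. ∎

**Remark.** Proposition 1 covers the four settings of [3]. In this remark, hypothesis numbers and undefined symbols are those of [3], and $\bar m$ is the subprocedure called $m$ there.

1. *Proposition 5.* Choose $y(z)\in U(z)$ and let $m(z,j)=\bar m(z,y(z),j)$. Hypotheses 3, 4 and 7 give (a). Hypothesis 9 is not needed.
2. *Proposition 6.* Choose $y(z)\in U$ and let $m(z,j)=b(z,\bar m(z,y(z),j))$. Hypotheses 5, 6 and 8 give (a). Hypothesis 10 is not needed.
3. *Theorem 1.* Choose $m(z,j)\in B(2^{1-j}\bar\varepsilon,z)$. Hypotheses 1 and 11 give (a). Joint closedness of $B$ can be replaced by closedness in $\varepsilon$ alone, at $\varepsilon=0$.
4. *Theorem 2.* With the same choice, Hypotheses 2 and 12 give (b). Hypothesis 12 can be replaced by the pointwise inequality $\inf_j\xi(m(z,j))\le\sup_{a\in A(z)}\xi(a)$.

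## II. A Truncation Method with Memory.

**Definition 1.** A *price function* is a nondecreasing unbounded map $w:\mathbb N\to[1,\infty)$ with $w(1)=1$. We set
$$S(P)=\sum_{j:\,w(j)\le P}\frac1{w(j)} .$$

**Definition 2.** Let $p(j)$ be the largest power of two not exceeding $w(j)$. Let $\ell(i)$ be the largest $j$ such that $p(j)$ divides $i$.

The numbers $p(j)$ are nondecreasing powers of two, so
$$\ell(i)\ge j\iff p(j)\text{ divides }i. \tag{1}$$
The basic choice $w(j)=j$ gives the sequence $1,3,1,7,1,3,1,15,\dots$ of [17]. Unlike the truncation functions of [3], it does not tend to infinity.

**Algorithm 1.** Let a price function and $z_0$ be given.

*Step 0:* Set $i=1$.

*Step 1:* Compute $M(z_{i-1},\ell(i))$.

*Step 2:* If $i=2^k$ with $k\ge1$, compute also $M(z_a,k)$ for $a=0,\dots,k-1$.

*Step 3:* Let $z_i$ be a point of least cost among those found in Steps 1 and 2. Set $i=i+1$ and go to Step 1.

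Every iteration is finite, and $\xi(z_i)$ is nonincreasing.

**Theorem 1.** If Hypothesis 1 holds, then every cluster point of the sequence generated by Algorithm 1 is desirable.

*Proof.* Let $v=\lim\xi(z_i)\ge-\infty$. Given $a$ and $j$, take $k\ge\max(a+1,j)$. Step 2 of iteration $2^k$ shows that
$$v\le\xi(z_{2^k})\le\xi(m(z_a,j)). \tag{2}$$
Suppose that a subsequence of $\{z_i\}$ converges to a nondesirable point. Its costs are nonincreasing with limit $v$. Hypothesis 1 then supplies $a$ and $j$ which violate (2). ∎

We next define the schedules against which the work of Algorithm 1 is measured.

**Definition 3.** Let $Q\subset T$. A finite sequence $(j_1,\dots,j_r)$ in $\mathbb N$ is a *sufficient schedule* for $Q$ if there are numbers $v_0=\xi(z_0),v_1,\dots,v_r$ such that

(i) $\xi(M(z,j_s))\le v_s$ whenever $z\notin Q$ and $\xi(z)\le v_{s-1}$, for $s=1,\dots,r$;

(ii) every $z$ with $\xi(z)\le v_r$ belongs to $Q$.

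Its *work* is $\sum_s j_s$ and its *price* is $\sum_s w(j_s)$.

These are the schedules that can be justified by iterating a one-step estimate for the cost, given full knowledge of the problem. A schedule which succeeds only because its trajectory meets unusually favorable points need not be sufficient.

**Remark.** In the setting of Theorem 2 of [3], every open $Q$ containing the desirable points has a sufficient schedule. Indeed, a finite cover of the compact set $T\setminus Q$ gives $J$ and $\delta>0$ with $\xi(M(z,J))\le\xi(z)-\delta$ outside $Q$. Since $\xi$ is bounded below, a long enough schedule $(J,\dots,J)$ is sufficient.

**Theorem 2.** Suppose that $Q$ has a sufficient schedule of price at most $P$, where $P\ge1$. Then Algorithm 1 has an iterate in $Q$ after at most
$$2P\,S(2P)+(\log P)^3$$
inner steps. If $w(j)=j$ and the schedule has work at most $W\in\mathbb N$, then
$$W\log W+W+(\log W)^3$$
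inner steps suffice.

*Proof.* Set $i_0=0$ and let $i_s$ be the least multiple of $p(j_s)$ greater than $i_{s-1}$. Then $i_s-i_{s-1}\le w(j_s)$, so $i_r\le n:=\lfloor P\rfloor$. By (1), $\ell(i_s)\ge j_s$.

Suppose that none of $z_0,\dots,z_n$ lies in $Q$. If $\xi(z_{i_{s-1}})\le v_{s-1}$, then $\xi(z_{i_s-1})\le v_{s-1}$, and Step 1 gives $\xi(z_{i_s})\le v_s$. By induction $\xi(z_{i_r})\le v_r$, so $z_{i_r}\in Q$. This is a contradiction.

It remains to count the inner steps in $n$ iterations. We count a recomputed term each time it is computed. Step 2 uses $\sum_{k\le\log n}k^2\le(\log P)^3$ steps. By (1), Step 1 uses
$$\sum_{i\le n}\ell(i)=\sum_j\lfloor n/p(j)\rfloor .$$
Since $p(j)>w(j)/2$, each term is at most $2P/w(j)$, and it vanishes if $w(j)>2P$. This proves the first bound.

If $w(j)=j$, exactly $2^k$ indices have $p(j)=2^k$. With $P=W$, the sum equals $\sum_k2^k\lfloor W/2^k\rfloor\le W(1+\log W)$. ∎

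Algorithm 1 uses neither $Q$ nor the schedule. A single run therefore satisfies these bounds for all targets and all sufficient schedules.

## III. Applications.

### III-1. Unconstrained Minimization.

Let $f$ be continuously differentiable on $T=\mathbb R^n$, let $\xi=f$, and call $z$ desirable if $\nabla f(z)=0$. The conceptual steepest descent step attains the value
$$\alpha(z)=\min_{0\le\lambda\le1}f(z-\lambda\nabla f(z)).$$

**Proposition 2.** If the line search satisfies $\inf_jf(m(z,j))\le\alpha(z)$ for each $z$, then every cluster point generated by Algorithm 1 is stationary.

*Proof.* The function $\alpha$ is continuous. If $x_i\to z$ and $\nabla f(z)\ne0$, then $\alpha(x_i)\to\alpha(z)<f(z)=\lim f(x_i)$. Hence Hypothesis 1 holds. ∎

The line search may be nonmonotone, discontinuous in $z$, and arbitrarily slow near any point.

### III-2. Constrained Minimization.

Let $T\subset\mathbb R^n$ be compact and convex, and let $\xi=f$ be convex with $L$-Lipschitz gradient. Put $h=f-\min_Tf$, and fix a positive $C\ge\max\{L(\operatorname{diam}T)^2,h(z_0)\}$.

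Suppose that a method for the Frank–Wolfe subproblem produces points $u_j(z)\in T$ whose errors
$$\eta(z,j)=\max_{u\in T}\langle\nabla f(z),u_j(z)-u\rangle$$
tend to zero for each fixed $z$. Let $m(z,j)=z+\lambda(u_j(z)-z)$, where $\lambda\in[0,1]$ minimizes $\lambda\langle\nabla f(z),u_j(z)-z\rangle+C\lambda^2/2$.

**Proposition 3.** Every cluster point generated by Algorithm 1 minimizes $f$ on $T$. Suppose in addition that, with $\delta_s=2^{-s}C$, there are integers $J_s$ such that $\min_{j\le J_s}\eta(z,j)\le\delta_s/2$ whenever $\delta_s<h(z)\le2\delta_s$. Then, for $w(j)=j$ and every $k\ge1$, an iterate with $h\le\delta_k$ is found within $W\log W+W+(\log W)^3$ inner steps, where $W=\sum_{s=1}^k2^{s+3}J_s$.

*Proof.* By convexity and the Lipschitz condition,
$$h(m(z,j))\le h(z)-\lambda\,(h(z)-\eta(z,j))+C\lambda^2/2\qquad\text{for all }\lambda\in[0,1].$$
Letting $j\to\infty$ and taking $\lambda$ small gives case (b) of Proposition 1.

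For $\delta_s<h(z)\le2\delta_s$, the choice $\lambda=\delta_s/(2C)$ gives $h(M(z,J_s))\le h(z)-\delta_s^2/(8C)$. Thus $8C/\delta_s=2^{s+3}$ entries equal to $J_s$ lower the guaranteed level of $h$ from $2\delta_s$ to $\delta_s$. Concatenate these entries and apply Theorem 2. ∎

The numbers $J_s$ need not be known.

## IV. Lower Bounds for Arbitrary Implementations.

**Definition 4.** An *implementation* performs inner steps one after another, each at $z_0$ or at a point produced earlier. A step at $z$ returns the first term of $m(z,\cdot)$ not yet computed. The choice of $z$ may depend on $T$, $\xi$, $z_0$, all earlier results and, in the randomized case, a random seed.

Memory and auxiliary computation are free, and subprocedures may be suspended and resumed at will. The restriction is that new points come only from $m$, which is known only through the steps performed.

### IV-1. Old Subprocedures Must Be Resumed.

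Consider the test problem $T=[-1,1]$, $\xi(z)=z$, $z_0=1$, $m(z,j)=\min(z,z/2)$.

**Theorem 3.** Suppose that, with positive probability, an implementation applied to the test problem performs infinitely many inner steps at only finitely many points. Then there is a problem satisfying case (a) of Proposition 1 on which, with positive probability, every point produced is at distance greater than $1$ from the only desirable point. In this problem $A$ is single-valued and continuous, and each subprocedure reaches $A(z)$ monotonically in finitely many steps.

*Proof.* Only the points $2^{-i}$ occur in the test problem. Let $N_i$ be the number of steps at $2^{-i}$. For some $a\ge1$, the event $E=\{N_i<\infty\text{ for all }i\ge a\}$ has positive probability. For $i\ge a$ choose integers $n_i$ with
$$\Pr(E\cap\{N_i>n_i\})\le2^{-i-1}\Pr(E).$$
Then $E'=\{N_i\le n_i\text{ for all }i\ge a\}$ has positive probability.

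Keep $T$, $\xi$ and $z_0$, and let $-1$ be the only desirable point. Let $A(z)=-1$ on $[-1,2^{-a}]$, let $A(z)=z/2$ on $[2^{1-a},1]$, and interpolate linearly in between. Then $A(z)<z$ for $z>-1$. Define
$$m'(z,j)=\begin{cases}z/2&\text{if }z=2^{-i},\ i\ge a,\ j\le n_i,\\ A(z)&\text{otherwise.}\end{cases}$$
This problem has the stated properties. For seeds in $E'$ the implementation receives the same answers from $m'$ as from $m$, so it produces only positive points. ∎

Algorithms 6 and 14 of [3] perform finitely many steps at each point of the test problem. Hence the uniformity hypotheses of [3] cannot be dropped without changing the algorithms.

### IV-2. Deterministic Implementations.

The lower bounds on work hold for very regular problems.

**Definition 5.** A *ladder problem* has $T=[0,D]$ with $D\in\mathbb N$, $\xi(z)=-z$ and $z_0=0$. Its only desirable point is $D$, and its target is $Q=\{D\}$. The map $m(\cdot,j)$ is the piecewise linear interpolant of a map $F_j$ of $\{0,\dots,D\}$ into itself. We require that $F_j(x)$ be nondecreasing in $x$ and in $j$, that $F_j(x)\ge\min(x+1,D)$, and that $F_j\equiv D$ for large $j$.

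Ladder problems satisfy all the hypotheses of Proposition 5 of [3], with $U(z)=T$, $\gamma=\xi$ and $\alpha\equiv-D$. By monotonicity, $(j_1,\dots,j_r)$ is sufficient whenever there are integers $y_s\in T$ with
$$y_0=0,\qquad y_s\le F_{j_s}(y_{s-1}),\qquad y_r=D. \tag{3}$$
To see this, take $v_s=-y_s$.

**Remark.** The procedures of [3] can be much slower than Algorithm 1 on these problems.

* Let $F_1(x)=\min(x+1,D)$ and $F_2\equiv D$. The schedule $(2)$ is sufficient, but the $\varepsilon$-procedure with $\bar\varepsilon=1$ takes $D$ steps.
* Let $D=n^2+n$. For $x<D$, let $F_j(x)$ equal $x+1$ if $j<n$, $\max(x+1,n^2)$ if $n\le j\le n^2$, and $D$ otherwise. The schedule $(n,1,\dots,1)$ of work $2n$ is sufficient, but every nondecreasing truncation function takes at least $n^2$ steps.

Set $\Phi(0)=0$ and
$$\Phi(W)=\sum_{i=1}^W(1+\lfloor\log i\rfloor)\ \ge\ \log W!\ \ge\ W\log W-2W .$$
A sequence *covers* $(j_1,\dots,j_r)$ if it has a subsequence $(L_1,\dots,L_r)$ with $L_s\ge j_s$ for all $s$. It is *$W$-universal* if it covers every sequence in $\mathbb N$ with sum at most $W$. We include the argument of [18] for the next lemma.

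**Lemma 1.** A finite $W$-universal sequence in $\mathbb N$ has sum at least $\Phi(W)$.

*Proof.* The number $\Phi(W)$ is the least sum of depths in a binary tree with $W$ nodes, the root having depth 1. Hence $\Phi(W)\le W+\Phi(a)+\Phi(W-1-a)$ for $0\le a<W$.

We use induction on $W$, the case $W=0$ being trivial. Fix a term which is at least $W$. Let $a\le W-1$ be maximal such that the part to its left is $a$-universal.

We claim that the part to its right is $(W-1-a)$-universal. This is clear if $a=W-1$. Otherwise, take a sequence of sum at most $a+1$ which the left part does not cover, and append any sequence of sum at most $W-1-a$. The concatenation is covered, and the appended terms must be matched in the right part.

The total is therefore at least $W+\Phi(a)+\Phi(W-1-a)\ge\Phi(W)$. ∎

**Theorem 4.** For every deterministic implementation and every $W\in\mathbb N$, there is a ladder problem with a sufficient schedule of work at most $W$ on which the implementation needs at least $\Phi(W)$ inner steps to produce $D$.

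*Proof.* Let $D=\Phi(W)$ and $t=D-1$. Run the implementation for $t$ steps on the ladder problem given by $\min(x+j,D)$. Obtaining $x+j$ from $x$ takes $j$ steps after $x$ is available. By induction, no point $x$ appears before step $x$. In particular, all points produced are at most $t$.

Let $L(x)$ be the number of steps performed at $x$. The nonzero $L(x)$, listed in order of increasing $x$, have sum at most $t$. By Lemma 1, they fail to cover some $(j_1,\dots,j_r)$ of sum at most $W$.

Define a second problem by
$$F_j(x)=x'+j,\qquad x'=\min\{y\ge x: L(y)\ge j\},$$
with $F_j(x)=D$ if there is no such $y$. When $x'$ exists, $x'+j$ was produced in the run, so it is less than $D$. Since $x'$ is nondecreasing in $x$ and $j$, and does not exist for $j>t$, this is a ladder problem. Moreover $F_j(x)=x+j$ whenever $j\le L(x)$. The first $t$ steps are therefore unchanged, and they do not produce $D$.

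Finally, let $y_0=0$ and $y_s=F_{j_s}(y_{s-1})$. If $y_r<D$, then the points $x'_s$ used in these $r$ evaluations all exist. They satisfy $L(x'_s)\ge j_s$ and $x'_s<y_s\le x'_{s+1}$, which contradicts the choice of $(j_1,\dots,j_r)$. Thus $y_r=D$, and the schedule is sufficient by (3). ∎

By Theorems 2 and 4, the optimal deterministic worst-case work is $W\log W+O(W)$. Algorithm 1 attains it for all $W$ at once.

### IV-3. Randomized Implementations.

The preceding proof places shortcuts where the implementation did not look, which is impossible when its choices are random. We use random shortcuts of all scales instead, nested so that short runs cannot reveal whether a longer run is needed. The final averaging step is the usual one of Yao [19].

**Theorem 5.** Let $w$ be a price function and let $P\ge1$. For every randomized implementation there is a ladder problem with a sufficient schedule of price at most $P$ on which, with probability at least $1/2$, more than $P\,S(P)/1000$ inner steps are needed to produce $D$.

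*Proof.* Let $K$ be the largest integer with $w(2^K)\le P$, and set
$$w_k=w(2^k),\qquad \sigma=\sum_{k=0}^K\frac{2^k}{w_k},\qquad t=\Big\lfloor\frac{P\sigma}{1000}\Big\rfloor .$$
Then $S(P)\le\sigma<2^{K+1}$. It is enough to make the first $t$ steps fail with probability at least $1/2$.

If $t<2^K$, take $D=t+1$, with $F_j(x)=\min(x+1,D)$ for $j<2^K$ and $F_j\equiv D$ otherwise. The schedule $(2^K)$ is sufficient, and $t$ steps cannot produce $D$.

Assume from now on that $2^K\le t$. Then $P>500$, so $N=\lfloor(P-1)/8\rfloor$ satisfies $N\ge P/10$. For $0\le k\le K$ put $q_k=2^k/(2\sigma w_k^2)$. Then
$$\sum_kq_k\le\sum_kq_kw_k=\frac12,\qquad\Big(\sum_k\sqrt{2^kq_k}\Big)^2=\frac\sigma2. \tag{4}$$

*(a) Random shortcuts.* Fix an integer $d>t+P+1$ and let $D=d^{K+1}$. A *$k$-block* is a set of integers $[ad^k,(a+1)d^k)$ with $a$ a nonnegative integer. Let $e_k(x)$ be the first point of the $k$-block following that of $x$. In particular $e_0(x)=x+1$.

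For each integer $x\ge0$ and each $1\le k\le K$, independently, give $x$ a *$k$-mark* with probability $q_k$. Let $G_0$ be the set of all nonnegative integers, and call each of them *$0$-open*. For $k=1,\dots,K$ make the following definitions in turn.

* A *$k$-trigger* is a point of $G_{k-1}$ with a $k$-mark.
* A point $x$ is *$k$-open* if its $k$-block contains a $k$-trigger $y\le x$.
* $G_k$ consists of the points of $G_{k-1}$ which are not $k$-open.

Whether $x$ is $k$-open, and whether $x\in G_k$, depend only on marks of level at most $k$ at points not exceeding $x$. Define
$$H_j(x)=\max\{e_k(x):\ 0\le k\le K,\ 2^k\le j,\ x\text{ is }k\text{-open}\}.$$
This is at least $x+1$ and is nondecreasing in $j$. It is also nondecreasing in $x$. Indeed, if $x$ is $k$-open and $x'\ge x$, then either $x'\ge e_k(x)$, or $x'$ is $k$-open and $e_k(x')=e_k(x)$.

*(b) A cheap schedule.* Let $y_0=0$. Let $\kappa_s$ be the least level of a mark at $y_s$, with $\kappa_s=0$ if there is no mark, and let $y_{s+1}=e_{\kappa_s}(y_s)$. We claim that, for each $k\ge1$, no $k$-trigger precedes $y_s$ in its $k$-block.

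This is true for $s=0$. Assume it for $s$. If $\kappa_s=0$, then $y_s$ is not a trigger and belongs to $G_K$. If $\kappa_s\ge1$, then $y_s\in G_{\kappa_s-1}$, so $y_s$ is a $\kappa_s$-trigger. All points of $[y_s,y_{s+1})$ are then $\kappa_s$-open and lie outside $G_{\kappa_s}$. In both cases $[y_s,y_{s+1})$ contains no $k$-trigger with $k>\kappa_s$. For $k\le\kappa_s$, the point $y_{s+1}$ is the first in its $k$-block. This proves the claim.

The argument also shows that $y_{s+1}\le H_{2^{\kappa_s}}(y_s)$, and that $y_s\in G_K$ when $\kappa_s=0$.

The path inspects the marks of a new point at each move, so the $\kappa_s$ are independent and identically distributed. We have $\pi:=\Pr(\kappa_s=0)\ge1/2$, and $\Pr(\kappa_s=k)\le q_k$ for $k\ge1$. Stop the path just after its $N$th move with $\kappa_s=0$, at the point $y^*=y_r$. At least $N$ points of $G_K$ precede $y^*$. By Wald's identity and (4),
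$$\mathbb E\sum_{s<r}w_{\kappa_s}\le\frac N\pi\Big(\pi+\frac12\Big)\le2N .$$
Hence the event $E=\{\sum_{s<r}w_{\kappa_s}\le P-1\}$ has probability at least $3/4$.

On $E$ we have $y^*\le(P-1)d^K<D$. Define a ladder problem by setting $F_j(x)=D$ if $x\ge y^*$ or $j>t$, and $F_j(x)=H_j(x)$ otherwise. By (3), the schedule $(2^{\kappa_0},\dots,2^{\kappa_{r-1}},1)$ is sufficient. Its price is at most $P$.

*(c) The front.* Without conditioning on $E$, run the implementation on $[0,D]$ for $t$ steps with the answers $H_j(x)$. In base $d$, the map $e_k$ clears the digits below position $k$ and adds one at position $k$. Thus every point produced has digit sum at most $t$, no carry occurs, and all points produced are less than $D$.

Call the largest point available at a given time the *front*. Let $R_k$ be the number of distinct values of the front, including $0$, which belong to $G_k$. Let $\rho_k=\mathbb ER_k$. This is positive, since $0\in G_K$ with positive probability.

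When the front advances, it moves to some $e_k(x)$, where $x$ is $k$-open and does not exceed the old front. If any point is skipped, then $k\ge1$ and that point is $k$-open. So the front never skips a point of $G_K$, and
$$\text{the front reaches or passes }y^*\ \Longrightarrow\ R_K\ge N. \tag{5}$$

Call a step a *$k$-test* if the index $j$ of the term it computes is one of $2^k,2^{k+1},\dots,2^K$. Let $n_k$ be one plus the expected number of $k$-tests. A step which is not a $0$-test repeats the preceding term of its subprocedure. Hence $\rho_0\le n_0$.

A step of index $2^i$ is a $k$-test only for $k\le i$. Also $\sum_{i:\,2^i\le L}2^{i+1}<4L$ for a subprocedure run for $L\ge1$ steps. Therefore
$$\sum_{k=0}^K2^kn_k\le2^{K+1}+4t\le6t. \tag{6}$$

*(d) The loss at one scale.* We show that
$$\frac1{\rho_k}\ge\frac1{\rho_{k-1}}+\frac{q_k}{2n_k}\qquad(1\le k\le K). \tag{7}$$

Cut the run immediately before each $k$-test. This gives an initial segment, possibly without steps, and one further segment per test. The expected number of segments is $n_k$. Assign each value of the front to the segment in which it first appears, assigning $0$ to the initial segment.

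Fix a segment number. Consider the event that this segment exists and that the front just before it equals a given integer $c$; for the initial segment put $c=-1$. Condition on the seed, on all marks at points not exceeding $c$, and on all marks of level less than $k$.

These data determine the event. On the event they also determine the answer to the opening test, since all steps up to and including that test are made at points not exceeding $c$. Every other step of the segment either repeats an earlier answer or has index less than $2^k$. Thus the data determine the whole segment. In particular, they determine the list $x_1<\dots<x_s$ of its front values in $G_{k-1}$. All these points exceed $c$, so their $k$-marks are still independent, each with probability $q_k$.

Apart from the opening test, the front moves in this segment only through maps $e_i$ with $i<k$. As there are no carries, $x_1,\dots,x_s$ lie in one $k$-block. Hence $x_h\in G_k$ is possible only if none of $x_1,\dots,x_h$ has a $k$-mark. The conditional expected contribution of the segment to $R_k$ is therefore at most
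$$\sum_{h=1}^s(1-q_k)^h\le\frac{1-e^{-q_ks}}{q_k}\le g(s):=\frac{s}{1+q_ks/2}.$$
The last inequality follows from $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$.

The function $g$ is concave, so $g(s)\le g(\bar s)+g'(\bar s)(s-\bar s)$, where $\bar s=\rho_{k-1}/n_k$. The numbers $s$ of the various segments add up to $R_{k-1}$. Summing over segments and taking expectations gives $\rho_k\le n_kg(\bar s)$, which is (7).

*(e) Summation over scales.* We have $1/\rho_0\ge1/n_0\ge q_0/(2n_0)$. Add the inequalities (7), then use the Cauchy–Schwarz inequality, (4) and (6):
$$\frac1{\rho_K}\ge\frac12\sum_{k=0}^K\frac{q_k}{n_k}\ge\frac{\big(\sum_k\sqrt{2^kq_k}\big)^2}{2\sum_k2^kn_k}\ge\frac{\sigma}{24t}.$$
Thus $\rho_K\le24P/1000<N/4$. By (5) and Markov's inequality, the front reaches or passes $y^*$ with probability at most $1/4$.

With probability at least $1/2$, therefore, $E$ holds and the front stays below $y^*$. In that case the run coincides with the run on the ladder problem of (b), and it does not produce $D$. Consequently some fixed marking in $E$ gives failure with probability at least $1/2$ over the seed. ∎

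**Corollary 1.** For a price function $w$, the following are equivalent.

(i) There are a possibly randomized implementation and a constant $C$ such that, for every problem, target and sufficient schedule, the expected number of inner steps needed to reach the target is at most $C\sum_sw(j_s)$.

(ii) Algorithm 1, with price function $w$, has this property for some $C$.

(iii) $\sum_j1/w(j)<\infty$.

*Proof.* By Theorem 2, (iii) implies (ii), since $(\log P)^3=O(P)$. Clearly (ii) implies (i). If (i) holds, Theorem 5 gives $P\,S(P)/2000\le CP$ for all $P\ge1$, which is (iii). ∎

Thus work $O(\sum_s j_s\log^2(2j_s))$ can be guaranteed on all problems, while $O(\sum_s j_s\log(2j_s))$ cannot. For $w(j)=j$, Theorem 5 gives the randomized lower bound $\Omega(W\log W)$.

**Remark.** Randomization does improve the leading constant when $W$ is known. In Step 1, draw independent lengths with $\Pr(\ell\ge j)=1/j$ for $j\le W$ and $\ell\le W$, and omit Step 2. An entry $j_s$ is then matched after $j_s$ iterations on average. By Wald's identity the expected work is at most $W(1+\ln W)$. We have not determined the best randomized constant.

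## V. Conclusion.

Under Zangwill's or Polak's condition, a conceptual algorithm can be implemented from any pointwise convergent subprocedure. To achieve this the implementation must return to old iterates, but only $(\log n)^3$ inner steps in $n$ iterations need be spent on them. Not knowing the best sufficient schedule costs a deterministic implementation a worst-case factor of $\log W+O(1)$, and adapting the truncation to observed progress cannot improve the leading term.

As in [3], we have assumed that the cost is evaluated exactly. The lower bounds concern general synthesis procedures. They do not exclude faster methods which exploit a known inner convergence rate or other structure.
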